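# Tangent Estimation of Optimal Order from Quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be a smooth $m$-dimensional manifold in $\mathbb R^d$, and suppose that $n$ points are sampled within distance $\varepsilon$ of a point of $\mathcal M$. Cheng and Chiu estimate the tangent space there by fitting implicit quadrics, with angular error $O(\varepsilon^2)$. We ask how accurate a fit by quadrics can be. We show that the exponent 2 is caused by one step of their algorithm, which raises the small singular values of the design matrix. Without that step, on almost every manifold of large enough codimension, the error is $\Theta(\varepsilon^k)$ in probability, where $k$ is the largest integer with $\binom{m+k}{m}-1\le\min\{n,\binom{d+1}{2}+m\}$. For $n\le\binom{d+1}{2}+m$, no estimator has a higher order. The formula rests on determining the order of contact between a generic manifold and an intersection of quadrics. This order equals the value predicted by counting parameters for all $d$ beyond a threshold, and the threshold is $m^{(1/2+o(1))\log_2 m}$.

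## 1 Introduction

Many algorithms for high-dimensional data assume that the data lie on a manifold of small dimension, and begin by estimating its tangent spaces. An estimator looks at the sample points within distance $\varepsilon$ of a given point. Its quality is measured by its *order*, the exponent of $\varepsilon$ in the angular error.

The known orders follow the degree of the fitted model. Fitting an affine subspace gives order one. Cheng and Chiu [9] fit implicit quadrics by solving an eigenvalue problem, and they obtain order two. Order $k$ is obtained by fitting a polynomial graph of degree $k$ over an approximate tangent space [1, 8, 15].

A feature of the method in [9] suggests that it need not follow this pattern. Its quadrics involve all $d$ ambient coordinates. The error analysis only needs the $\binom{m+1}{2}$ products of tangent coordinates and treats the other products as perturbations. On the manifold, however, those other products are functions that vanish to third, fourth and higher order, and there are about $d^2/2$ of them. Can they do the work of polynomials of high degree? What is the true order of tangent estimation by quadrics?

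We answer this question. If the singular values of the design matrix are left unchanged, then on almost every manifold the fit has the highest order that its $n$ points permit, up to a ceiling that depends on $m$ and $d$. For fixed $m$, the ceiling grows like $(m!\,d^2/2)^{1/m}$. The algorithm is given no degree and no initial tangent space.

### 1.1 Notation

Throughout, $1\le m<d$ and $n\ge m$. Define

$$N_k=\binom{m+k}{m},\qquad d_0=\binom{d+1}{2},\qquad k(n)=\max\{k: N_k-1\le n\},\qquad k^*=k(d_0+m).$$

Thus $N_k$ counts the monomials of degree at most $k$ in $t=(t_1,\dots,t_m)$.

We write $\|\cdot\|$ for the 2-norm and $Z^\dagger$ for the pseudoinverse of $Z$. The eigenvalues of a symmetric matrix are $\mu_1\ge\mu_2\ge\cdots$, and its *top eigenspace* is spanned by eigenvectors for $\mu_1,\dots,\mu_m$. The angle between two $m$-dimensional subspaces is their largest principal angle, which is a metric. We use the Davis–Kahan theorem [10] in the following form. If a group of eigenvalues is separated from the others by a gap $\Delta$, then a symmetric perturbation of norm $\eta<\Delta/4$ turns its eigenspace by $O(\eta/\Delta)$.

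The manifold $\mathcal M$ is $C^\infty$ and contains the origin, where its tangent space is $\mathcal T$. The points $a_1,\dots,a_n$ are independent and uniform in the part of $\mathcal M$ within distance $\varepsilon$ of the origin. This is the model of [9]: it is the law of the $n$ nearest points of a Poisson process, given that the next one is at distance $\varepsilon$. We keep $\mathcal M$ and $n$ fixed and let $\varepsilon\to0$. Hidden constants may depend on $\mathcal M$, $d$ and $n$.

The angle between an estimate and $\mathcal T$ is denoted by $\theta$. An estimator has *order at least $k$* if $\theta/\varepsilon^k$ converges in distribution to a finite random variable. It has *order exactly $k$* if this variable is also almost surely positive.

Near the origin, every manifold is the graph of a smooth map $f_0$ from $\mathbb R^m$ to $\mathbb R^{d-m}$ with $f_0(0)=0$, in suitable orthogonal axes. Fix any $D\ge\max\{2^{d+1},n+1\}$. Let $\mathcal P$ be the space of polynomial maps $\xi:\mathbb R^m\to\mathbb R^{d-m}$ of degree at most $D$ with $\xi(0)=0$, and let $\mathcal M_\xi$ be the graph of $f_0+\xi$. A property holds for *almost every manifold* if, for every $f_0$, it holds for $\mathcal M_\xi$ for Lebesgue-almost every $\xi\in\mathcal P$.

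### 1.2 Main result and comparison with previous work

The algorithm QUADRIC is given in Section 2.2. It is the algorithm TANGENT of [9] with the singular values left unchanged, extended to every $n\ge m$.

The *contact order* $\kappa$ of $\mathcal M$ is the supremum of the integers $k$ with the following property: there are $d-m$ polynomials of degree at most two, with independent gradients at the origin, that are $O(\|x\|^{k+1})$ for $x\in\mathcal M$. We always have $\kappa\ge2$.

**Theorem 1.1** *Almost every manifold has the same contact order $\kappa(m,d)$, and the following statements hold.*

(i) *On almost every manifold, QUADRIC has order exactly $\min\{k(n),\kappa(m,d)\}$.*

(ii) *No measurable estimator based on $a_1,\dots,a_n$ satisfies $\theta/\varepsilon^{k(n)}\to0$ in probability on $\mathcal M_\xi$ for a set of $\xi$ of positive measure.*

(iii) *If $N_2-1\le n\le d_0$, then on almost every manifold TANGENT has order exactly two.*

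**Theorem 1.2** *We always have $\kappa(m,d)\le k^*$.*

(i) *Equality holds if $m=1$ or $d\ge 2^{m+3}-1$.*

(ii) *The least integer $d_*(m)>m$ such that equality holds for all $d\ge d_*(m)$ is $m^{(1/2+o(1))\log_2m}$.*

(iii) *For all but finitely many pairs $(m,d)$, we have $\kappa(m,d)\ge k^*-2$.*

So for $d\ge d_*(m)$ the order is $k(\min\{n,d_0+m\})$. This is optimal throughout the range $n\le d_0$ considered in [9]. For example, take $m=3$ and $d=200$, which are dimensions used in the experiments of [9]. On almost every manifold the order is 4 for $n=40$ and 6 for $n=100$, and the ceiling is 47. For curves the order is $\min\{n,d_0+1\}$, so the ceiling is 4 in the plane and 7 in $\mathbb R^3$.

Our third result applies to individual manifolds and allows noise. Restrict the quadratic forms on $\mathbb R^d$ to $\mathcal M$, and let $h(k)$ be the dimension of the space of their Taylor polynomials of degree $k$. Then $h(k)\le\min\{N_k-m-1,d_0\}$. We say that $\mathcal M$ has *finite type* if every quadratic form whose restriction vanishes to infinite order at the origin vanishes on $\mathcal M$ near the origin. Every analytic manifold has finite type.

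**Theorem 1.3** *Let $\mathcal M$ have finite type and contact order $\kappa$. Let $k$ be an integer with $1\le k\le\kappa$ and $n\ge m+h(k)$.*

(i) *QUADRIC has order at least $k$.*

(ii) *If $\kappa<\infty$ and $n\ge m+h(\kappa+1)$, its order is exactly $\kappa$.*

(iii) *For every $\delta>0$ there is a $C$ such that, for all small $\varepsilon$, the following holds with probability at least $1-\delta$. For every $\alpha>0$ and every displacement of the points $a_p$ by distances at most $\sqrt\alpha$, the algorithm with penalty $\alpha$ has error at most $C(\varepsilon^k+\sqrt\alpha/\varepsilon)$.*

Implicit fitting by an eigenvalue problem goes back to Taubin [16]. The best orders that we know of for tangents from implicit quadrics are two in general dimension [9], and four for the conic through five points of a plane curve [3]. The latter is the case $m=1$, $d=2$, $n=4$ of our formula. Cheng and Chiu mention the unmodified fit in their conclusion, without analysis. They report that it behaves reasonably on exact data and badly on noisy data. Theorem 1.3(iii) shows that a penalty $\alpha=\varepsilon^{2k+2}$ preserves the bound $O(\varepsilon^k)$ under noise of size $\varepsilon^{k+1}$.

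Cazals and Pouget [8] obtain order $k$ for curves and surfaces by fitting jets of degree $k$. Aamari and Levrard [1] obtain order $k$ in all dimensions, and they prove that the resulting rate is minimax for $C^{k+1}$ manifolds up to a logarithm. Their estimator solves a nonconvex problem over projectors and tensors, and they cite [9] as an explicit solution for the $C^3$ case. Moving least squares methods [2, 15] also fit polynomials of a prescribed degree over an estimated frame. We do not improve the minimax exponents, which are optimal. We show that every order, up to the ceiling, is generically reached by one quadratic eigenvalue problem. The bounds in [1] are uniform over a class of manifolds and over the sample points, whereas ours concern one point of one manifold.

Osculating quadrics were studied by Landsberg [13], mainly to characterize complete intersections of small codimension. We have not found the generic contact order in large codimension in the literature. Theorem 1.2 reduces to a question about products of generic truncated power series. Related questions have been studied for generic forms by Boij and Conca [5], and for random linear codes by Cascudo et al. [7].

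## 2 Problem formulation, algorithm and overview

### 2.1 Modeling

We use the matrices of [9]. The $n\times d$ matrix $A$ has rows $a_p^\top$. The $p$th row of the $n\times d_0$ matrix $B$ lists the numbers $a_{pi}^2/\sqrt2$ and $a_{pi}a_{pj}$ for $i<j$. A vector $c\in\mathbb R^{d_0}$ represents the quadratic form $Q_c$ with $Q_c(a_p)=(Bc)_p$. As observed in [9],

$$(BB^\top)_{pq}=\tfrac12(a_p^\top a_q)^2. \tag{2.1}$$

The polynomial $g^\top x+Q_c(x)$ takes the values $Ag+Bc$ at the sample points. For $\alpha>0$, define the cost of a gradient $g$ to be

$$\min_c\ \alpha^{-1}\|Ag+Bc\|^2+\|c\|^2. \tag{2.2}$$

The estimated normal space is spanned by $d-m$ orthonormal gradients of least total cost. We will see that the cost is the quadratic form of

$$G_\alpha=A^\top(BB^\top+\alpha I)^{-1}A.$$

### 2.2 Algorithm and overview

Unless a penalty is mentioned, the algorithm is run with $\alpha=0$.

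QUADRIC$(A,\alpha)$

1. Form $BB^\top$ using (2.1).
2. If $\alpha>0$ or $BB^\top$ is invertible, return the top eigenspace of $G_\alpha$.
3. Otherwise, let $F=A^\top(I-BB^\dagger)A$ and $j=\operatorname{rank}F$. If $j\ge m$, return the top eigenspace of $F$.
4. If $j<m$, restrict the quadratic form $A^\top(BB^\top)^\dagger A$ to $\ker F$. Return the span of its $m-j$ leading eigenvectors and the range of $F$.

The matrix $B$ need not be formed, since $BB^\dagger$ is the projection onto the range of $BB^\top$. The work consists of matrix products and thin singular value decompositions of sizes $n\times n$ and $n\times d$. This takes $O(n^2d+n^3)$ time in practice.

Section 3 shows that the case $\alpha=0$ is the limit of the penalized problem. Section 4 collects facts about polynomials at generic points. Section 5 expresses the angular error through a matrix of differentiation weights, bounds these weights uniformly in $\alpha$, and proves Theorem 1.3. Section 6 studies the generic contact order by a dimension count. Sections 7 and 8 prove Theorems 1.2 and 1.1.

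## 3 Transformation to an eigenvalue problem

Part (i) below is the computation of [9, Lemma 4.1], applied to the unmodified matrix $B$.

**Lemma 3.1**

(i) *The cost (2.2) equals $g^\top G_\alpha g$.*

(ii) *Suppose that $\mu_m(G_\alpha)>0$ and $\mu_{m+1}(G_\alpha)\le\frac12\mu_m(G_\alpha)$ for all small $\alpha>0$. Then the output of QUADRIC$(A,\alpha)$ converges to that of QUADRIC$(A,0)$ as $\alpha\to0$.*

*Proof.* Put $K=BB^\top+\alpha I$. The minimizer in (2.2) is $c=-B^\top K^{-1}Ag$, and then $Ag+Bc=\alpha K^{-1}Ag$. Substitution gives (i).

For (ii), write $G_\alpha=F/\alpha+A^\top(BB^\top)^\dagger A+O(\alpha)$, where $F=0$ if $BB^\top$ is invertible. If $j\ge m$, then $\alpha G_\alpha\to F$. The assumed gap passes to $F$, so the top eigenspaces converge.

Let $j<m$. The $j$ largest eigenvalues of $G_\alpha$ tend to infinity, and their eigenspace is within $O(\alpha)$ of the range of $F$. Its orthogonal complement has an orthonormal basis $Y_\alpha=Y+O(\alpha)$, where $Y$ is an orthonormal basis of $\ker F$. Since $Y_\alpha^\top FY_\alpha=O(\alpha^2)$,

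$$Y_\alpha^\top G_\alpha Y_\alpha\longrightarrow Y^\top A^\top(BB^\top)^\dagger AY.$$

As $\alpha$ decreases, $\mu_m(G_\alpha)$ does not decrease, so its limit is positive. Hence the gap again passes to the limit, and the eigenspaces converge. ∎

## 4 Polynomials and weights

For $u=(u_1,\dots,u_n)\in(\mathbb R^m)^n$ and a polynomial $q$, let $q(u)\in\mathbb R^n$ be the vector of values $q(u_p)$. Let $U$ be the $n\times m$ matrix with rows $u_p^\top$.

**Lemma 4.1** *If $q_1,\dots,q_j$ are linearly independent polynomials, then $\det(q_i(u_p))_{i,p\le j}\neq0$ for almost every $u$.*

*Proof.* By induction, choose $u_1,\dots,u_{j-1}$ so that the leading minor of order $j-1$ is nonzero. As a function of $u_j$, the determinant is then a nontrivial combination of the $q_i$. So it is a nonzero polynomial in $u$. ∎

The next lemma will show that leading error terms do not cancel.

**Lemma 4.2** *Let $t_1,\dots,t_m,p_1,\dots,p_s,\psi$ be linearly independent polynomials that vanish at $0$, and let $n\ge m+s$. Define*

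$$\mathcal W(u)=\{w\in\mathbb R^n: U^\top w=(1,0,\dots,0)^\top,\ \ p_i(u)^\top w=0\text{ for }i\le s\}.$$

*In each of the following cases, $\psi(u)^\top w\ne0$ for almost every $u$.*

(i) *$w$ is the shortest vector in $\mathcal W(u)$.*

(ii) *$w$ minimizes $\sum_j(q_j(u)^\top w)^2$ on $\mathcal W(u)$. Here the $q_j$ are at least $n-m-s$ independent homogeneous polynomials of one degree $e$, which exceeds the degrees of all the polynomials listed above.*

*Proof.* In case (i), $w$ is a rational function of $u$ on the set where the constraints are independent. In case (ii), $w$ is unique and rational on the set where the values of the $t_i$, the $p_i$ and the first $n-m-s$ of the $q_j$ form an invertible matrix. It suffices to find one $u$ in the relevant set with $\psi(u)^\top w\neq0$.

Start with a generic $u$. By Lemma 4.1, exactly one vector $w^\circ\in\mathcal W(u)$ is supported on the first $m+s$ points. Interpolate $\psi$ at those points by a combination of the $t_i$ and $p_i$. The coefficient of $t_1$ is $\psi(u)^\top w^\circ$. It is nonzero by Lemma 4.1 applied to $\psi,t_2,\dots,t_m,p_1,\dots,p_s$.

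For (i), move the remaining points to $0$. Then $w=w^\circ$.

For (ii), multiply the remaining points by a large number $L$. The determinant in question is a nonzero polynomial in $L$, so we stay in the relevant set. Write the weights of these points as $L^{-e}y_p$. The constraints determine the first $m+s$ weights as an affine function of $y$, of the form $w^\circ+O(\|y\|/L)$. As $L\to\infty$, the objective converges, as a quadratic polynomial in $y$, to

$$\sum_j\Big(q_j(u)^\top w^\circ+\sum_{p>m+s}y_p\,q_j(u_p)\Big)^2.$$

This is strictly convex by Lemma 4.1, so the minimizing $y$ stays bounded. Since $\deg\psi<e$, the weighted sum of the values of $\psi$ converges to $\psi(u)^\top w^\circ\ne0$. ∎

## 5 Eigenvalues of $G_\alpha$

### 5.1 Preliminaries

By (2.1), the algorithm commutes with rotations. So we may assume that the first $m$ axes span $\mathcal T$. Split $A=(A_T\ \ A_N)$ into tangent and normal columns, and split $d\times d$ matrices accordingly.

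**Lemma 5.1** *Let $G$ be positive semidefinite with $G_{TT}$ invertible. Put*

$$X=G_{TT}^{-1}G_{TN},\qquad S=G_{NN}-G_{NT}X,\qquad \omega=\|S\|\,\|G_{TT}^{-1}\|.$$

*If $\omega<1$, then $\mu_m(G)>0$ and $\mu_{m+1}(G)\le\omega\mu_m(G)$. Moreover, the angle $\theta$ between the top eigenspace and $\mathcal T$ satisfies $\big|\theta-\arctan\|X\|\big|\le\arcsin\omega$.*

*Proof.* Let $J=(I\ \ X)$. Then $G=J^\top G_{TT}J+\operatorname{diag}(0,S)$, and $S$ is positive semidefinite. The first summand has rank $m$. Its nonzero eigenvalues are at least $1/\|G_{TT}^{-1}\|$, because $JJ^\top\succeq I$. Hence $\mu_m\ge1/\|G_{TT}^{-1}\|$ and $\mu_{m+1}\le\|S\|$.

Let the columns of $E$ be the $m$ leading orthonormal eigenvectors, and let $\Pi$ project onto $\ker J$. Then

$$\Pi E\operatorname{diag}(\mu_1,\dots,\mu_m)=\Pi GE=\Pi\operatorname{diag}(0,S)E,$$

so $\|\Pi E\|\le\omega$. The top eigenspace is therefore within $\arcsin\omega$ of the row space of $J$. That space makes the angle $\arctan\|X\|$ with $\mathcal T$. ∎

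For the rest of this section, assume the hypotheses of Theorem 1.3. Parametrize $\mathcal M$ over $\mathcal T$ by $\gamma(t)=(t,f(t))$, and write $a_p=\gamma(\varepsilon u_p)$. Then $\|u_p\|\le1$ and $A_T=\varepsilon U$.

Since $k\le\kappa$, each coordinate function $f_\ell$ has an expansion

$$f_\ell=Q_{z_\ell}\circ\gamma+\psi_\ell+O(\|t\|^{k+2}),$$

where $\psi_\ell$ is homogeneous of degree $k+1$. Let $Z$ and $\Psi$ have columns $z_\ell$ and $\psi_\ell(u)$. Then

$$A_N=BZ+\varepsilon^{k+1}\Psi+O(\varepsilon^{k+2}). \tag{5.1}$$

We sort the quadratic forms by their order of vanishing on $\mathcal M$. This device is familiar from least interpolation [6] and from flat limits of kernel matrices [4]. The spaces $\mathcal Q_j=\{c: Q_c\circ\gamma=O(\|t\|^j)\}$ decrease from $\mathcal Q_2=\mathbb R^{d_0}$. For each $j$, take an orthonormal basis of the orthogonal complement of $\mathcal Q_{j+1}$ in $\mathcal Q_j$. We obtain orthonormal vectors $c_1,\dots,c_r$ with

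$$Q_{c_i}\circ\gamma=p_i+O(\|t\|^{e_i+1}),\qquad 2\le e_1\le\dots\le e_r.$$

The $p_i$ are linearly independent, $p_i$ is homogeneous of degree $e_i$, and $h(j)$ counts the indices with $e_i\le j$.

Put $b_i=Bc_i$. By finite type, $B$ annihilates $\bigcap_j\mathcal Q_j$ when $\varepsilon$ is small. Therefore

$$b_i=\varepsilon^{e_i}\big(p_i(u)+O(\varepsilon)\big),\qquad \|B^\top w\|^2=\sum_{i\le r}(b_i^\top w)^2. \tag{5.2}$$

Let $\nu=\min\{r,n-m\}$. If $\nu<r$, put $e=e_{\nu+1}$ and $\beta=\varepsilon^e$. If $\nu=r$, put $\beta=0$. Since $\nu\ge h(k)$, we have $\beta\le\varepsilon^{k+1}$ in both cases. Define

$$P=\big(U\ \ p_1(u)\ \cdots\ p_\nu(u)\big),\qquad P_\varepsilon=\big(U\ \ \varepsilon^{-e_1}b_1\ \cdots\ \varepsilon^{-e_\nu}b_\nu\big)=P+O(\varepsilon).$$

By Lemma 4.1, $P$ has full column rank for almost every $u$. Fix such a $u$. The constants in the next lemma, and the required smallness of $\varepsilon$, depend on $u$ only through a lower bound on the smallest singular value of $P$.

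### 5.2 Analysis

**Lemma 5.2** *There is a constant $c_0>0$ with the following property. Let $\varepsilon$ be small, let $0<\sqrt\alpha\le c_0\varepsilon$, and displace each point by at most $\sqrt\alpha$. Then the matrix $G_\alpha$ of the displaced points has an invertible block $G_{TT}$, and*

$$\|X\|=O(\varepsilon^k+\sqrt\alpha/\varepsilon),\qquad \omega=O\big((\varepsilon^k+\sqrt\alpha/\varepsilon)^2\big).$$

*Proof.* Primes denote the matrices of the displaced points. Put $K=B'B'^\top+\alpha I$, $\|v\|_K^2=v^\top Kv$ and $\tau=\beta+\sqrt\alpha$. Since $A'-A=O(\sqrt\alpha)$ and $B'-B=O(\varepsilon\sqrt\alpha)$,

$$\|v\|_K=\Theta\big(\|B^\top v\|+\sqrt\alpha\,\|v\|\big). \tag{5.3}$$

Together with (5.1), this gives

$$\|A_N'^\top v\|=O\big(\|v\|_K+\varepsilon^{k+1}\|v\|\big). \tag{5.4}$$

We first construct some good weights. Let $W_0$ consist of the first $m$ columns of $\varepsilon^{-1}P_\varepsilon(P_\varepsilon^\top P_\varepsilon)^{-1}$. Then $A_T^\top W_0=I$, $\|W_0\|=O(1/\varepsilon)$, and $b_i^\top W_0=0$ for $i\le\nu$. By (5.2), $\|B^\top W_0\|=O(\beta/\varepsilon)$. Also $A_T'^\top W_0=I+O(c_0)$. So for small $c_0$, the matrix $W_1=W_0(A_T'^\top W_0)^{-1}$ satisfies

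$$A_T'^\top W_1=I,\qquad \|W_1\|=O(1/\varepsilon),\qquad \|K^{1/2}W_1\|=O(\tau/\varepsilon). \tag{5.5}$$

Next we show that the same number $\tau$ gives a lower bound:

$$\tau\|v\|=O(\|v\|_K)\quad\text{whenever } A_T'^\top v=0. \tag{5.6}$$

If $\nu=r$, this is immediate. Otherwise $P_\varepsilon$ is square with a bounded inverse, and $\varepsilon^{e_i}\ge\beta$ for $i\le\nu$. Hence

$$\|v\|=O(\|P_\varepsilon^\top v\|)=O\big(\|A_T^\top v\|/\varepsilon+\|B^\top v\|/\beta\big).$$

The first term is $O(c_0\|v\|)$ and can be absorbed into the left side. Then (5.3) gives (5.6).

By (5.5), $A_T'$ has rank $m$, so $G_{TT}=A_T'^\top K^{-1}A_T'$ is invertible. Let $W=K^{-1}A_T'G_{TT}^{-1}$. These are generalized least squares weights, as in the Backus–Gilbert form of moving least squares [14]. They satisfy

$$A_T'^\top W=I,\qquad W^\top KW=G_{TT}^{-1},\qquad X=W^\top A_N',$$

and their columns are $K$-orthogonal to $\ker A_T'^\top$. For a unit vector $x$, the vector $v=W_1x-Wx$ lies in this kernel. Thus

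$$\|Wx\|_K^2+\|v\|_K^2=\|W_1x\|_K^2=O(\tau^2/\varepsilon^2).$$

By (5.6), $\|v\|=O(1/\varepsilon)$. It follows that $\|W\|=O(1/\varepsilon)$ and $\|G_{TT}^{-1}\|=O(\tau^2/\varepsilon^2)$. Applying (5.4) to $Wx$ gives $\|X\|=O(\tau/\varepsilon+\varepsilon^k)$.

Finally, for a unit vector $y$, put $v=K^{-1}(A_N'-A_T'X)y$. Then $A_T'^\top v=0$, and by (5.4) and (5.6),

$$y^\top Sy=\|v\|_K^2=v^\top A_N'y=O(1+\varepsilon^{k+1}/\tau)\,\|v\|_K.$$

So $\|S\|=O((1+\varepsilon^{k+1}/\tau)^2)$ and $\omega=O((\tau/\varepsilon+\varepsilon^k)^2)$. The lemma follows because $\tau\le\varepsilon^{k+1}+\sqrt\alpha$. ∎

We now remove the penalty and find the leading term of the error.

**Lemma 5.3** *For exact data and $\alpha=0$, the ratio $\theta/\varepsilon^k$ has a finite limit as $\varepsilon\to0$. If $k=\kappa$ and $n\ge m+h(\kappa+1)$, the limit is positive for almost every $u$.*

*Proof.* First fix a small $\varepsilon$ and let $\alpha\to0$. By the $K$-orthogonality above, $Wx$ minimizes $\|B^\top w\|^2+\alpha\|w\|^2$ subject to $A_T^\top w=x$. We show that $W$ has a limit $W_*$.

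If $\nu=r$, then $W_0x$ is the shortest vector with $A_T^\top w=x$ and $B^\top w=0$. Comparison with it gives $\|Wx\|\le\|W_0x\|$ and $B^\top Wx\to0$. So $W_*=W_0$. If $\nu<r$, then $\|B^\top w\|^2$ is positive definite on $\ker A_T^\top$, since $P_\varepsilon$ is invertible. So $W_*x$ exists and is the unique minimizer for $\alpha=0$.

Lemmas 3.1, 5.1 and 5.2 now give

$$\theta=\|W_*^\top A_N\|+O(\varepsilon^{2k}). \tag{5.7}$$

Next let $\varepsilon\to0$. If $\nu=r$, then $B^\top W_*=0$ and $\varepsilon W_*$ converges to a matrix $\bar W$. The vector $\bar Wx$ is the shortest $w$ with $U^\top w=x$ and $p_i(u)^\top w=0$ for all $i$.

If $\nu<r$, take any $w$ with $U^\top w=x$, and put $y_i=b_i^\top w/\beta$. Then

$$P_\varepsilon^\top w=(x,\ \varepsilon^{e-e_1}y_1,\dots,\varepsilon^{e-e_\nu}y_\nu).$$

So $w$ is an affine function of the free variables $y_1,\dots,y_\nu$, with coefficients that converge as $\varepsilon\to0$. The same holds for each $y_i$ with $i>\nu$, because $b_i/\beta$ converges. The vector $\varepsilon W_*x$ minimizes $\sum_{i\le r}y_i^2$. In the free variables, this objective has convergent coefficients and Hessian at least $2I$. Hence its minimizer converges.

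Thus $\varepsilon B^\top W_*/\beta$ converges, and $\varepsilon W_*$ converges to a matrix $\bar W$. The limiting problem says that $\bar Wx$ minimizes $\sum_{e_i=e}(p_i(u)^\top w)^2$, subject to $U^\top w=x$ and to $p_i(u)^\top w=0$ for $e_i<e$.

In both cases, (5.1) gives

$$\varepsilon^{-k}W_*^\top A_N=\varepsilon^{-k}(B^\top W_*)^\top Z+\bar W^\top\Psi+o(1).$$

The first term on the right is zero if $\nu=r$. Otherwise it is $\varepsilon^{e-k-1}$ times a convergent matrix, and $e\ge k+1$. With (5.7), this proves the first claim.

Under the hypotheses of the second claim, either $\nu=r$ or $e\ge\kappa+2$. So the limit is $\|\bar W^\top\Psi\|$. Some $\psi_\ell$ lies outside the span of the $p_i$. Otherwise every $\psi_\ell$ could be cancelled by the forms $Q_{c_i}$ with $e_i=\kappa+1$, and the contact order would exceed $\kappa$. Apply Lemma 4.2 to this $\psi_\ell$ and the first column of $\bar W$. Use case (i) with $s=r$ if $\nu=r$, and case (ii) with $s=h(e-1)$ otherwise. ∎

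*Proof of Theorem 1.3.* As $\varepsilon\to0$, the density of each $u_p$ converges pointwise to the uniform density on the open unit ball. So the law of $u$ converges in total variation, and Lemma 5.3 gives (i) and (ii).

For (iii), choose a positive lower bound on the smallest singular value of $P$ that holds with probability at least $1-\delta$ for all small $\varepsilon$. Then apply Lemmas 5.1 and 5.2. If $\sqrt\alpha/\varepsilon$ exceeds a small constant, the claim is trivial because $\theta\le\pi/2$. ∎

## 6 Products of jets

### 6.1 Preliminaries

Let $R_k$ be the ring of real polynomials in $t$ modulo terms of degree greater than $k$. Let $\mathfrak m$ be its maximal ideal, so that $\dim\mathfrak m^2=N_k-m-1$. For a subspace $V\subseteq\mathfrak m$, let $V^2$ be the span of all products of two elements of $V$.

Call $k\ge2$ *attainable* if $V^2=\mathfrak m^2$ in $R_k$ for the span $V$ of some $v_1,\dots,v_d\in\mathfrak m$. The value 2 is attainable, and attainability passes to smaller values of $k$. Since $\dim V^2\le d_0$, an attainable $k$ is at most $k^*$. We define $\kappa(m,d)$ to be the largest attainable value.

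**Lemma 6.1** *Almost every manifold has finite type and contact order $\kappa(m,d)$.*

*Proof.* Both properties are invariant under invertible linear maps of $\mathbb R^d$. So we may discard the linear part of $f_0+\xi$. For $k\le D$, the remaining Taylor polynomial $y\in(\mathfrak m^2)^{\oplus(d-m)}$ is a surjective affine function of $\xi$. Let $V$ be spanned by the entries of $(t,y)$. The contact order is at least $k$ exactly when all entries of $y$ lie in $V^2$.

Suppose that $k$ is attainable. The tuples with $V^2=\mathfrak m^2$ form a nonempty Zariski open set. So in one of them, $v_1,\dots,v_m$ have independent linear parts. An automorphism of $R_k$, followed by a change of spanning set, brings this tuple to the form $(t,y)$. Hence some maximal minor of the multiplication map is a nonzero polynomial in $y$. It follows that $V^2=\mathfrak m^2$ for almost every $y$.

Now let $k=\kappa(m,d)+1\le d_0+2\le D$. For a tuple $Q$ of $d-m$ quadratic forms, consider the equation $y=Q(t,y)$. The terms of degree $j$ on the right involve only terms of $y$ of degree less than $j$. So there is a unique solution $y=\Gamma(Q)$, and it is polynomial in $Q$. The image of $\Gamma$ is the set of $y$ with contact order at least $k$. Differentiation gives

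$$\big(I-\partial_yQ(t,y)\big)\,\dot y=\dot Q(t,y).$$

The operator on the left is invertible, because the entries of $\partial_yQ(t,y)$ lie in $\mathfrak m$. So the differential of $\Gamma$ has rank $(d-m)\dim V^2<(d-m)\dim\mathfrak m^2$ everywhere. By Sard's theorem, the image has measure zero.

Finally, for $y=(t_1^2,t_1^4,\dots,t_1^{2^{d-m}})$, the $d_0$ products of entries of $(t,y)$ are distinct monomials of degree at most $D$. So these products are independent in $R_D$ for almost every $y$. Then no nonzero quadratic form vanishes to infinite order on the manifold. ∎

### 6.2 Analysis

Attainability means that some minor with integer coefficients is a nonzero polynomial. We may therefore work over $\mathbb C$.

If $V^2\ne\mathfrak m^2$, a nonzero linear functional $\lambda$ on $\mathfrak m^2$ vanishes on $V^2$. Equivalently, $V$ is isotropic for the symmetric form $\langle v,w\rangle_\lambda=\lambda(vw)$ on $\mathfrak m$. Let $\Lambda_\rho$ be the locally closed set of functionals for which this form has rank $\rho$. We count the bad tuples separately for each rank, in the spirit of Hochster and Laksov [11].

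The main point is that the dimension of $\Lambda_\rho$ grows at most linearly in $\rho$. The first step of the proof is the usual description of tangent spaces to catalecticant loci [12].

**Lemma 6.2** $\dim\Lambda_\rho\le2(\rho+1)N_k/N_{\lfloor k/2\rfloor}$.

*Proof.* Take a smooth point $\lambda$ of $\Lambda_\rho$, and let $H\subseteq\mathfrak m$ be the kernel of its form. Along a smooth curve in $\Lambda_\rho$ the kernels vary smoothly, so any $v,w\in H$ extend to smooth sections of the kernel. Differentiating $\lambda(vw)=0$ gives $\dot\lambda(vw)=0$, since $\lambda(\dot vw)=\lambda(v\dot w)=0$. Thus every tangent vector annihilates $H^2$. It suffices to bound $N_k-\dim H^2$.

Order the monomials by degree and then lexicographically. The *initial monomial* of a nonzero element is its least monomial. The number of initial monomials of a subspace equals its dimension. So exactly $\rho+1$ monomials of $R_k$, including 1, are not initial for $H$. If $a$ and $b$ are initial for $H$ and $\deg ab\le k$, then $ab$ is initial for $H^2$.

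We factor a random monomial using Pólya's urn. Start with one ball for each of $1,t_1,\dots,t_m$, and return each drawn ball together with a copy. A given sequence of $j$ draws with multiplicities $n_0,\dots,n_m$ has probability $m!\prod_i n_i!/(m+j)!$. So the draws are exchangeable, and each vector of multiplicities has probability $1/N_j$. The product of any prescribed $j$ draws is therefore uniform among the monomials of degree at most $j$.

Draw $k$ times. Let $a$ be the product of the first $\lfloor k/2\rfloor$ draws, and let $b$ be the product of the rest. Then

$$\frac{N_k-\dim H^2}{N_k}=\Pr(ab\text{ is not initial for }H^2)\le\frac{\rho+1}{N_{\lfloor k/2\rfloor}}+\frac{\rho+1}{N_{\lceil k/2\rceil}}.\qquad∎$$

**Lemma 6.3** *Let $d\ge3$. For a symmetric form of rank $\rho\ge1$, the $d$-tuples with isotropic span have codimension $d_0$ if $\rho\ge2d$, and codimension at least $(\rho+1)(d+1)/4$ if $\rho<2d$.*

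*Proof.* Factoring out the kernel, we may assume that the form is nondegenerate on $\mathbb C^\rho$. For $j\le\rho/2$, its isotropic $j$-planes form a variety of dimension $j(\rho-j)-\binom{j+1}2$. So for $j\le\min\{d,\rho/2\}$, the tuples that span an isotropic $j$-plane have codimension

$$g(j)=(d-j)(\rho-j)+\binom{j+1}{2}.$$

In this range $g(j)-g(j-1)=3j-d-\rho-1<0$. The minimum therefore occurs at the largest admissible $j$.

If $\rho\ge2d$, the minimum is $g(d)=d_0$. If $\rho=2j+1<2d$, it is $(\rho+1)(2d-j)/4\ge(\rho+1)(d+1)/4$. If $\rho=2j<2d$, then $1\le j\le d-1$, and

$$4g(j)-(\rho+1)(d+1)=2j(d-j)-(d+1)\ge d-3\ge0.\qquad∎$$

**Lemma 6.4** *Let $2\le k\le k^*$. Then $k$ is attainable if $m=1$ or if*

$$8N_k\le(d+1)N_{\lfloor k/2\rfloor}. \tag{6.1}$$

*Proof.* Assume (6.1), which forces $d\ge7$. For $\rho<2d$, Lemma 6.2 gives $\dim\Lambda_\rho\le(\rho+1)(d+1)/4$. For $\rho\ge2d$, we have $\dim\Lambda_\rho\le\dim\mathfrak m^2\le d_0$. So $\dim\Lambda_\rho$ never exceeds the codimension in Lemma 6.3.

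Proportional functionals have the same isotropic tuples, which saves one dimension. Hence, for each $\rho\ge1$, the tuples that are isotropic for some $\lambda\in\Lambda_\rho$ lie in a proper subvariety of $\mathfrak m^{\oplus d}$. Any tuple outside these finitely many subvarieties has $V^2=\mathfrak m^2$.

Let $m=1$. If $j$ is the largest exponent with $\lambda(t^j)\ne0$, then the matrix $(\lambda(t^{a+b}))_{a,b\ge1}$ has rank $j-1$. So $\dim\Lambda_\rho\le\rho$, and the same argument works for $d\ge3$. For $d=2$ we have $k^*=4$, and we take $V=\operatorname{span}(t,t^2)$. ∎

## 7 Proof of Theorem 1.2

We saw in Section 6.1 that $\kappa(m,d)\le k^*$. For $s=\lfloor k/2\rfloor$,

$$\frac{N_k}{N_s}=\prod_{i=1}^m\frac{k+i}{s+i}\le2^m.$$

So Lemma 6.4 gives (i).

For the other parts, put $\varphi(s)=N_s^2/N_{2s+1}$. We will also use $N_{k^*}\le d_0+d<(d+1)(d+2)/2\le(d+1)^2$.

*Upper bound in* (ii). We have $\varphi(0)=1/(m+1)$ and

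$$\frac{\varphi(s+1)}{\varphi(s)}=\frac{(m+s+1)^2(2s+2)(2s+3)}{(s+1)^2(m+2s+2)(m+2s+3)}\ge4\Big(\frac{m+s+1}{m+2s+2}\Big)^2\ge1.$$

Let $s_1=\lceil\frac12\log_2m\rceil+4$. Then $\varphi(s_1)\ge(1-o(1))4^{s_1}/(m+1)$. So for large $m$, we have $\varphi(s)\ge64$ for all $s\ge s_1$. If $k^*\ge2s_1$, it follows that

$$64N_{k^*}^2\le N_{\lfloor k^*/2\rfloor}^2\,N_{k^*}\le N_{\lfloor k^*/2\rfloor}^2\,(d+1)^2.$$

This is (6.1), so $k^*$ is attainable. Since $N_j\le(m+1)^j$, the condition $k^*\ge2s_1$ holds whenever $d\ge2(m+1)^{s_1}=m^{(1/2+o(1))\log_2m}$.

*Lower bound in* (ii). Let $s$ be the largest integer with $(2s+1)4^{s+1}<m$. Put $k=2s+1$, so that $k=(1-o(1))\log_2m$. Then

$$\varphi(s)=\frac{(2s+1)!}{s!^2}\cdot\frac{\prod_{i=1}^s(m+i)}{\prod_{i=s+1}^{2s+1}(m+i)}\le\frac{(2s+1)4^s}{m}<\frac14.$$

Take $d=\lfloor2\sqrt{N_k}\rfloor$, which exceeds $m$ for large $m$. Then $dN_s<N_k$. Also $d_0\ge N_k$, so $k\le k^*$.

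In $R_k$, the square of $V\cap\mathfrak m^{s+1}$ is zero, and this subspace has codimension at most $N_s-1$ in $V$. Therefore

$$\dim V^2\le d(N_s-1)<N_k-m-1,$$

and $k$ is not attainable. Hence $d_*(m)>d\ge(m/k)^{k/2}=m^{(1/2-o(1))\log_2m}$.

*Proof of* (iii). By (i), each $m$ contributes finitely many exceptional pairs. So we may assume that $m$ is large. By the argument for the upper bound, we may also assume that $k^*<2s_1$, and hence that $m\ge3k^*$.

Let $k=2j$ be the even member of $\{k^*-2,k^*-1\}$. There is nothing to prove if $k\le2$. If $N_j\le d+1$, the monomials of degrees $1,\dots,j$ show that $k$ is attainable. Otherwise,

$$(d+1)N_j\ge(d+1)(d+2)\ge2N_{k+1}=2\Big(1+\frac m{k+1}\Big)N_k\ge8N_k,$$

and Lemma 6.4 applies. ∎

## 8 Proof of Theorem 1.1

We first prove a lower bound that holds for every estimator.

**Lemma 8.1** *Let $k=k(n)$. Choose $\xi$ uniformly in a ball $\mathcal B\subset\mathcal P$, and then sample from $\mathcal M_\xi$. Every measurable estimator, even one that knows $f_0$ and $\varepsilon$, satisfies*

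$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \Pr(\theta\le\delta\varepsilon^k)=0.$$

*Proof.* Write $a_p=(\varepsilon u_p,(f_0+\xi)(\varepsilon u_p))$ in the fixed axes. Then $\|u_p\|\le1$. The graphs have uniformly bounded slopes near the origin, so the joint density of $(\xi,u)$ is bounded independently of $\varepsilon$.

There are $N_{k+1}-2\ge n$ monomials of degree at most $k+1$ other than $1$ and $t_1$. By Lemma 4.1, for almost every $u$ we can interpolate $t_1$ at the points $u_p$ using a fixed set of $n$ of them. Subtracting the interpolant from $t_1$ gives a polynomial $\phi_u$ of degree at most $k+1$ with

$$\phi_u(0)=\phi_u(u_1)=\dots=\phi_u(u_n)=0,\qquad\partial_1\phi_u(0)=1.$$

Let $\Delta\in\mathcal P$ have first component $\varepsilon^{k+1}\phi_u(t/\varepsilon)$ and all other components zero. For $\varepsilon\le1$, the coefficient norms satisfy $\|\Delta\|\le\|\phi_u\|$.

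Fix $u$. Replacing $\xi$ by $\xi+\sigma\Delta$ leaves the data unchanged. It changes one entry of the derivative at the origin by $\sigma\varepsilon^k$. If both maps lie in $\mathcal B$, their tangent spaces therefore make an angle $\Omega(|\sigma|\varepsilon^k)$. The common estimate can be within $\delta\varepsilon^k$ of both only if $|\sigma|=O(\delta)$.

So the set of $\xi\in\mathcal B$ with $\theta\le\delta\varepsilon^k$ meets each line parallel to $\Delta$ in a set of length $O(\delta\|\phi_u\|)$. By Fubini's theorem,

$$\Pr(\theta\le\delta\varepsilon^k)=O\Big(\int_{\max_p\|u_p\|\le1}\min\{1,\delta\|\phi_u\|\}\,du\Big).$$

The right side does not depend on $\varepsilon$, and it tends to zero with $\delta$ by dominated convergence. ∎

The statement about the contact order in Theorem 1.1 is Lemma 6.1. Part (ii) follows from Lemma 8.1, applied to a ball that meets the given set of $\xi$ in positive measure.

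*Proof of* (i). Put $\kappa=\kappa(m,d)$ and $k=\min\{k(n),\kappa\}$. Then $m+h(k)\le N_k-1\le n$. By Lemma 6.1 and Theorem 1.3(i), for almost every $\xi$ the ratio $\theta/\varepsilon^k$ converges in distribution to a finite variable $Y_\xi$.

If $\kappa<k(n)$, then $m+h(\kappa+1)\le n$, and Theorem 1.3(ii) shows that $Y_\xi>0$ almost surely. Otherwise $k=k(n)$. For every $\delta>0$,

$$\Pr(Y_\xi=0)\le\liminf_{\varepsilon\to0}\Pr(\theta<\delta\varepsilon^k\mid\xi).$$

Average over a ball $\mathcal B$, and apply Fatou's lemma and Lemma 8.1. Letting $\delta\to0$ gives $\Pr(Y_\xi=0)=0$ for almost every $\xi$.

*Proof of* (iii). Use the coordinates of Section 5, and let $m_0=\binom{m+1}2$. By the proof of Lemma 6.1, almost every manifold has $r=d_0\ge n$. So by (5.2) and Lemma 4.1, $B$ has rank $n$ for almost every $u$ and all small $\varepsilon$. Fix such a $u$.

In this situation TANGENT returns the top eigenspace of $A^\top\widehat K^{-1}A$. The matrix $\widehat K$ is obtained from $BB^\top$ by replacing every eigenvalue after the $m_0$th by $\sigma=\mu_{m_0+1}(BB^\top)>0$.

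Let $B_{TT}$ consist of the columns of $B$ that involve only tangent coordinates. It is $\varepsilon^2$ times a fixed matrix of rank $m_0$, and $BB^\top=B_{TT}B_{TT}^\top+O(\varepsilon^6)$. Hence $\sigma=O(\varepsilon^6)$. The $m_0$ largest eigenvalues are $\Theta(\varepsilon^4)$, and their eigenspace is within $O(\varepsilon^2)$ of the range of $B_{TT}$. If $\Pi$ projects onto the orthogonal complement of that range, then $\sigma\widehat K^{-1}=\Pi+O(\varepsilon^2)$.

Let $\Psi$ hold the values at $u$ of the cubic Taylor terms of $f$. Then $A_N=O(\varepsilon^2)$ and $\Pi A_N=\varepsilon^3\Pi\Psi+O(\varepsilon^4)$. The blocks of $G=\sigma A^\top\widehat K^{-1}A$ are therefore

$$G_{TT}=\varepsilon^2U^\top\Pi U+O(\varepsilon^4),\qquad G_{TN}=\varepsilon^4U^\top\Pi\Psi+O(\varepsilon^5),\qquad G_{NN}=O(\varepsilon^6).$$

Since $n\ge m_0+m$, the matrix $U^\top\Pi U$ is invertible for almost every $u$. Lemma 5.1 applies with $\omega=O(\varepsilon^4)$ and gives

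$$\theta/\varepsilon^2\longrightarrow\|\bar W^\top\Psi\|,\qquad \bar W=\Pi U(U^\top\Pi U)^{-1}.$$

The first column of $\bar W$ is the shortest vector of Lemma 4.2(i), with the quadratic monomials as the $p_i$. Almost every manifold has a nonzero cubic term. So the limit is positive for almost every $u$, and the convergence of the law of $u$ completes the proof. ∎

## 9 Conclusion

Tangent estimation by implicit quadrics is not limited to second order. On almost every manifold, its order is the smaller of two numbers: the best order that $n$ points allow, and the order of contact between the manifold and an intersection of quadrics. A large ambient dimension helps, because it raises the second number.

Our results are asymptotic in $\varepsilon$ and assume exact arithmetic. The constants are not explicit, and we report no experiments. The matrix $BB^\top$ is badly conditioned for small $\varepsilon$, so an implementation should use a penalty that reflects the accuracy of the data, as in Theorem 1.3(iii).

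Two questions remain. Below the threshold $d_*(m)$, the number $\kappa(m,d)$ is given by a finite rank computation, but we have no closed formula for it. It would also be interesting to find the generic contact order for implicit polynomials of degree three and higher.
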